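# The Statistical Price of Compressed Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive point sources can be estimated from $N$ noisy Fourier samples by a semidefinite program, and compressing its matrix inequality to a size $M\ll N$ makes the program much cheaper. We determine what this costs in accuracy. Consider all convex regularizers described by a matrix inequality of size $M$, with any number of auxiliary variables. For $p$ sources in white noise of level $\sigma$, with no separation, the best worst-case squared error has order
$$\sigma^2\min\{N,\ pN/M+p\log(eN/p)\}$$
when $M\ge4\sqrt N$, and order $\sigma^2N$ when $M\le\sqrt N/2$. For general conic programs with barrier parameter $M$, the first formula holds at every size. The lower bound is unconditional and follows from Gaussian integration by parts on a central path. The upper bound is attained by an explicit program. Finally, we show that compressed atomic norm minimization over a suitable sparse array is optimal among all conic programs of its size, up to a constant, over nearly the whole range of compression.

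## I. Introduction

Super-resolution asks for the locations and amplitudes of a few point sources, given finitely many Fourier coefficients. It is the inverse problem behind direction finding, line spectral estimation and single-molecule microscopy.

Atomic norm minimization (ANM) solves it without a grid through a semidefinite program (SDP) [2], [3]. Given $N$ samples of $p$ well-separated sources in white noise of level $\sigma$, its squared error is $O(\sigma^2p\log N)$ [4]. Other convex estimators come within logarithmic factors of this bound without separation [5]. The weak point of ANM is its linear matrix inequality (LMI), whose size is of order $N$. Building on [6], [7], Ferreira Da Costa and Chi [1] proposed to compress this LMI to a size $M\ll N$ for positive sources. They analyzed the noiseless program, observed large savings on sparse arrays, and left open the trade-off between size and accuracy in noise.

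Chandrasekaran and Jordan [8] studied such trade-offs by comparing particular relaxations of a given set. To determine a trade-off, one must also rule out every other relaxation. The known obstructions to small conic descriptions include dimension counting [9], neighborliness [10], and Gaussian width bounds for polyhedral approximations of the semidefinite cone [11]. To our knowledge, they do not give the best achievable error as a function of $M$, even for sources on a grid.

This paper determines that function up to absolute constants. Compressing the LMI by a factor $N/M$ costs $\sigma^2N/M$ per source, and no choice of compression matrix, penalty, auxiliary variables or cone does better. Our lower bound is a robust form of the theorem of Nesterov and Nemirovskii that the orthant has no barrier of small parameter [12]. Its closest relative is the mean width estimate of Reis and Rothvoss [13], which comes from spectral sparsification [14]. The link between denoising error and descent cones follows [8], [15], [16]. Our optimal program combines the Hankel nuclear norm [17] with a periodic version of the nested array [18].

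## II. Problem Formulation and Background

Fix integers $N\ge4$ and $1\le p\le N$. Let $a(\tau)=[1,e^{i2\pi\tau},\dots,e^{i2\pi(N-1)\tau}]^\top$, and let
$$\mathcal X_p=\Big\{\sum_{k=1}^pc_k\,a(\tau_k)\ :\ c_k\ge0,\ \tau_k\in[0,1)\Big\}.$$
We treat $\mathbb C^N$ as a real Euclidean space with $\langle x,x'\rangle=\operatorname{Re}(x^{\mathsf H}x')$, and likewise for matrices. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

We observe $y=x^\star+\sigma g$, where $x^\star\in\mathcal X_p$ and the real and imaginary parts of the entries of $g$ are independent standard Gaussians. A closed proper convex function $R$ defines the estimator
$$\widehat x=\operatorname*{argmin}_{x\in\mathbb C^N}\ \tfrac12\|x-y\|^2+R(x),\tag{1}$$
whose normalized worst-case error is
$$\operatorname{Risk}_p(R)=\sup_{x^\star\in\mathcal X_p}\sigma^{-2}\,\mathbb E\|\widehat x-x^\star\|^2 .$$
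The regularizer may depend on $N$, $p$ and $\sigma$. The choice $R=0$ returns the data and has risk $2N$.

Let $\mathcal T(x)$ be the Hermitian Toeplitz matrix with first column $(\operatorname{Re}x_0,x_1,\dots,x_{N-1})$. For $x^\star\in\mathcal X_p$, it is positive semidefinite of rank at most $p$. The compressed denoiser of [1] is (1) with
$$R(x)=\begin{cases}\lambda\operatorname{Re}x_0&\text{if }\mathbf M\,\mathcal T(x)\,\mathbf M^{\mathsf H}\succeq0,\\+\infty&\text{otherwise,}\end{cases}\tag{C-ANM}$$
where $\mathbf M\in\mathbb C^{M\times N}$. We compare it with all closed proper regularizers of the form
$$R(x)=\min_u\{c(x,u)\ :\ (x,u)\in\mathcal E,\ \Phi(x,u)\in\mathcal K\}.\tag{2}$$
Here $u$ is a real vector of any length, $\mathcal E$ is an affine subspace, $c$ and $\Phi$ are affine, and $\mathcal K$ is a proper convex cone. The minimum is assumed to be attained when the constraints are feasible, and is $+\infty$ otherwise.

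We say that $R$ has *semidefinite size* $M$ if $\mathcal K$ is the cone of positive semidefinite Hermitian matrices of order at most $M$. It has *barrier size* $M$ if $\mathcal K$ has a logarithmically homogeneous self-concordant barrier of parameter at most $M$. This parameter governs interior-point methods, whose standard iteration bound is proportional to its square root [12]. Semidefinite size $M$ implies barrier size $M$. Barrier size also covers linear, second-order cone, exponential cone and hyperbolic programs.

A barrier $F$ of parameter $\nu$ is convex and $C^3$ on $\operatorname{int}\mathcal K$, and tends to infinity at the boundary. We use two further properties [12, Sec. 2.3]. For $X\in\operatorname{int}\mathcal K$ and $E\in\mathcal K$,
$$\nabla F(X)[X]=-\nu,\qquad \nabla^2F(X)[E,E]\le\big(\nabla F(X)[E]\big)^2.\tag{3}$$
For $F=-\log\det$, the inequality says that $\operatorname{tr}Y^2\le(\operatorname{tr}Y)^2$ for $Y=X^{-1/2}EX^{-1/2}\succeq0$.

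Finally, the *statistical dimension* [15] of a convex cone $\mathcal D\subseteq\mathbb C^N$ is
$$\delta(\mathcal D)=\mathbb E\big(\sup\{\langle g,h\rangle: h\in\mathcal D,\ \|h\|\le1\}\big)^2 .$$
The *descent cone* of $R$ at $x$ is the cone generated by $\{h:R(x+h)\le R(x)\}$.

## III. Main Results

A regularizer cannot remove noise that points into its descent cone. The following lemma, proved in Appendix A, shows that a cone of small barrier size that contains an orthant must be much wider than that orthant.

**Lemma 1 (Width of a relaxed orthant).** *Let $\mathcal K$ have a barrier of parameter $\nu$, let $E_1,\dots,E_n\in\mathcal K$, and set*
$$\mathcal C=\Big\{\alpha\in\mathbb R^n:\sum_i\alpha_iE_i\in\mathcal K\Big\},\qquad Q=I+\tfrac1p\mathbf 1\mathbf 1^\top .$$
*If $\gamma$ is a standard Gaussian vector in $\mathbb R^n$, then*
$$\mathbb E\big(\sup\{\gamma^\top\alpha:\alpha\in\mathcal C,\ \alpha^\top Q\alpha\le1\}\big)^2\ \ge\ \frac{p\,(n-\nu)}{4(\nu+p)+2}.\tag{4}$$

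For the semidefinite cone, an estimate of this order can also be extracted from [13], where it rests on a guided random walk. Our proof uses only (3), so it applies to every cone.

An exchange argument places a copy of such a cone inside a descent cone of any regularizer. No homogeneity or symmetry of the regularizer is needed. Put
$$\psi=\min\Big\{N,\ \frac{pN}{M}+p\log\frac{eN}{p}\Big\}.$$

**Theorem 2 (Converse).** *Every regularizer of barrier size $M$ satisfies*
$$\operatorname{Risk}_p(R)\ge\frac{p\,(N-M-p-1)}{4(M+p)+6}\qquad\text{and}\qquad\operatorname{Risk}_p(R)\gtrsim\psi .$$
*Every regularizer of semidefinite size $M$ also satisfies $\operatorname{Risk}_p(R)\ge N-M^2-2$.*

The proof, in Appendix B, uses only sources of equal amplitude on the grid $\{0,1/N,\dots,(N-1)/N\}$. The loss is therefore not caused by closely spaced sources, and the same bounds hold for denoising sparse vectors in $\mathbb R^N$.

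We next construct a program that meets the converse. Fix an integer $d\ge1$, and define
$$\mathcal A=\{0\le a<N:\ a\bmod d^2<d\},\qquad\mathcal B=\{0\le b<N:\ d\mid b\}.$$
Call $[a]=1+\lfloor a/d^2\rfloor$ the *period* of the index $a$. Let $\mathcal H_d(x)$ be the following weighted submatrix of $\mathcal T(x)$:
$$\mathcal H_d(x)_{b,a}=([a][b])^{-1/4}\,\mathcal T(x)_{N-1-b,\ a},\qquad a\in\mathcal A,\ b\in\mathcal B.$$
The weights compensate for the small number of times that the last samples appear in $\mathcal T(x)$.

**Theorem 3 (An optimal compression).** *Let $\beta=28\sqrt d+10\sqrt{\log(eN/p)}$. The regularizer $R(x)=\sigma\beta\|\mathcal H_d(x)\|_*$ has semidefinite size at most $2N/d+d$, and*
$$\operatorname{Risk}_p(R)\lesssim p\,d+p\log(eN/p).$$

The proof is in Appendix C. Theorems 2 and 3, together with one more construction given in Appendix D, yield the main result.

**Theorem 4 (The trade-off).** *Let $\mathfrak R_{\rm sdp}(M)$ and $\mathfrak R_{\rm bar}(M)$ be the infima of $\operatorname{Risk}_p(R)$ over regularizers of semidefinite size $M$ and of barrier size $M$, respectively. For all integers $M\ge1$:*

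1. *$\mathfrak R_{\rm sdp}(M)\asymp\psi$ if $M\ge4\sqrt N$.*
2. *$\mathfrak R_{\rm sdp}(M)\asymp N$ if $M\le\sqrt N/2$.*
3. *$\mathfrak R_{\rm bar}(M)\asymp\psi$, with no restriction on $M$.*

For large $N$, semidefinite compression thus has three regimes. Down to $M\asymp N/\log(eN/p)$ it costs only a constant factor, and the risk has the classical minimax order for sparse nonnegative vectors [19]. From there down to $M\asymp\max\{p,\sqrt N\}$, the product of the optimal risk and the size has order $pN$. Below that size, no program improves on the raw data by more than a constant factor. For a single source the last transition is abrupt: the optimal risk jumps from order $\sqrt N$ to order $N$ while $M$ decreases by a factor of eight.

## IV. Applications: Sparse Arrays and Random Measurements

### A. Compressed ANM over Sparse Arrays

The program of Theorem 3 has auxiliary variables, whereas (C-ANM) has none. Nevertheless, (C-ANM) attains the trade-off when $\mathbf M$ selects the coordinates of a suitable array $\mathcal I\subseteq\{0,\dots,N-1\}$. The array constructed in Appendix E is random, and its density decays like the inverse square root of the distance to the nearer end of the aperture.

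**Theorem 5 (Optimality of compressed ANM).** *There is an absolute constant $C_0$ with the following property. If $M\ge C_0\sqrt{N\log N}$, there is an array $\mathcal I$ with $|\mathcal I|\le M$ such that, for every $p$ and $\sigma$ and a suitable $\lambda\ge0$, the regularizer (C-ANM) satisfies*
$$\operatorname{Risk}_p(R)\lesssim p\,(N/M+\log^5N).$$
*In particular, if $\max\{p,C_0\sqrt{N\log N}\}\le M\le N/\log^5N$, its risk is within a constant factor of the best risk at barrier size $M$.*

**Example 6 (Cantor arrays).** The Cantor arrays used in [1] have $M\asymp N^{\log2/\log3}$ elements. By Theorem 2, for $p\le M$ and every $\lambda$, their risk in white noise is at least of order $pN^{1-\log2/\log3}\approx pN^{0.37}$. No other conic program of that size avoids this polynomial loss.

### B. Exact Recovery from Random Measurements

The same law holds without noise, with the number of measurements in place of the risk. Let $\mathbf A:\mathbb C^N\cong\mathbb R^{2N}\to\mathbb R^m$ be a standard Gaussian matrix. Say that $R$ *recovers* $x^\star$ if $x^\star$ is the unique minimizer of $R(x)$ subject to $\mathbf Ax=\mathbf Ax^\star$.

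**Corollary 7 (Size versus measurements).** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If $m\le c\psi$, then for every regularizer of barrier size $M$ that is finite on $\mathcal X_p$, there is an $x^\star\in\mathcal X_p$ that it recovers with probability at most $4e^{-c\psi}$.*
2. *If $m\ge C\psi$, some regularizer of barrier size $M$ recovers each fixed $x^\star\in\mathcal X_p$ with probability at least $1-4e^{-cm}$. If $M\ge4\sqrt N$, it can be taken of semidefinite size $M$.*

The proof is in Appendix F.

## V. Conclusions

We determined the accuracy that regularized least squares can reach with a conic program of a given size, and showed that compressed ANM over a well-chosen array essentially reaches it. The converse concerns the estimators (1) and the recovery programs of Section IV-B. It does not bound the running time of arbitrary algorithms, and it does not cover other data fidelity terms or nonconvex post-processing. The exact location of the semidefinite threshold between $\sqrt N/2$ and $4\sqrt N$ remains open, as does the corresponding law for the correlated noise of an empirical covariance.

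## Appendix

Replacing $R(x)$ by $\sigma^{-2}R(\sigma x)$ preserves both notions of size, so we take $\sigma=1$ throughout.

### A. Proof of Lemma 1

Write $\delta$ for the left side of (4). It is positive because $\mathcal C\supseteq\mathbb R^n_+$. We may assume $\nu<n$.

We may also assume that every $E_i$ lies in $\operatorname{int}\mathcal K$. Indeed, replace $E_i$ by $E_i+\varepsilon E$ with $E\in\operatorname{int}\mathcal K$. As $\varepsilon\to0$, every limit point of feasible vectors for the perturbed supremum is feasible for the original one. The feasible vectors lie in the unit ball, so all the suprema are at most $\|\gamma\|$. The reverse Fatou lemma then transfers the bound to $\varepsilon=0$.

*The central path.* Let $f(\alpha)=F(\sum_i\alpha_iE_i)$ and $\mu=2\delta/\nu$. Define $\alpha=\alpha(\gamma)$ as the minimizer of the closed, strongly convex function
$$\tfrac12\alpha^\top Q\alpha-\gamma^\top\alpha+\mu f(\alpha).$$
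The minimizer lies in the open domain of $f$, so
$$s:=-\mu\nabla f(\alpha)=Q\alpha-\gamma .$$
By the inverse function theorem, $\alpha(\gamma)$ is $C^1$, with Jacobian
$$J=(Q+\mu\nabla^2f(\alpha))^{-1},\qquad0\prec J\preceq I .$$
In particular $\alpha(\gamma)$ is Lipschitz. Gaussian integration by parts (Stein's identity) gives
$$t:=\mathbb E\,\gamma^\top\alpha=\mathbb E\operatorname{tr}J>0,\qquad\mathbb E\,\gamma^\top Q\alpha=\mathbb E\operatorname{tr}(QJ)\ge t.\tag{5}$$

*An upper bound on $t$.* The identity in (3) gives $s^\top\alpha=\mu\nu=2\delta$, and hence $\mathbb E\,\alpha^\top Q\alpha=t+2\delta$. Since $\alpha\in\mathcal C$, the Cauchy–Schwarz inequality gives $t^2\le\delta(t+2\delta)$. Therefore $t\le2\delta$. Using (5) and $\|Q\|=1+n/p$, we obtain
$$\mathbb E\|s\|^2\le(1+n/p)(t+2\delta)-2t+n\le n+2\delta+4\delta n/p.\tag{6}$$

*A lower bound on $t$.* The inequality in (3) gives $\mu\,\partial_i^2f(\alpha)\le s_i^2/\mu$ for each $i$. Thus
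$$\operatorname{tr}J^{-1}\le n(1+1/p)+\|s\|^2/\mu .$$
By Cauchy–Schwarz, $n^2\le(\mathbb E\operatorname{tr}J)(\mathbb E\operatorname{tr}J^{-1})$. Since $\mathbb E\operatorname{tr}J=t\le2\delta=\mu\nu$, it follows that
$$n^2\le2\delta n(1+1/p)+\nu\,\mathbb E\|s\|^2 .$$
Insert (6), divide by $n$, and use $\nu<n$:
$$n-\nu\le\delta\Big(2+\frac2p+\frac{2\nu}n+\frac{4\nu}p\Big)\le\delta\,\frac{4(\nu+p)+2}{p}.\qquad\blacksquare$$

### B. Proof of Theorem 2

Suppose first that $p<N$. The vectors $e_i=a(i/N)/\sqrt N$, $0\le i<N$, are orthonormal. For a set $S$ of $p$ indices, put
$$\theta_S=\sum_{j\in S}e_j\in\mathcal X_p,\qquad w_i=e_i-\theta_S/p\quad(i\notin S),\qquad U\alpha=\sum_{i\notin S}\alpha_iw_i .$$
Then $\|U\alpha\|^2=\alpha^\top Q\alpha$, with $n=N-p$.

Let $\mathcal K$ be the cone in (2). Call $\mathcal C\subseteq\mathbb R^n$ *admissible* if it has the form in Lemma 1 for the cone $\mathcal K\times\mathbb R_+$, whose barrier parameter is at most $M+1$. Let $\Delta_p$ be the infimum of $\delta(U\mathcal C)$ over all $S$ and all admissible $\mathcal C$.

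*Exchanging one source.* Let $(x_S)_{|S|=p}$ be any family of points at which $R$ is finite. Choose $S$ to maximize $R(x_S)$, and put
$$v_i=\frac1p\sum_{j\in S}x_{(S\setminus\{j\})\cup\{i\}}-x_S\qquad(i\notin S).$$
We claim that some admissible $\mathcal C$ satisfies
$$R\Big(x_S+\sum_i\alpha_iv_i\Big)\le R(x_S)\quad\text{for all }\alpha\in\mathcal C\text{ with }\mathbf 1^\top\alpha\le1.\tag{7}$$

By convexity and the choice of $S$, we have $R(x_S+v_i)\le R(x_S)$. Consider the affine map
$$\Psi(x,u)=\big(\Phi(x,u),\ R(x_S)-c(x,u)\big).$$
By (2), the points $x_S$ and $x_S+v_i$ extend to points $\xi_*$ and $\xi_i$ of $\mathcal E$ whose images $E_*$ and $E_i$ under $\Psi$ lie in $\mathcal K\times\mathbb R_+$. Let $\mathcal C$ be the cone defined by these $E_i$. The affine combination $(1-\mathbf 1^\top\alpha)\xi_*+\sum_i\alpha_i\xi_i$ lies in $\mathcal E$, and its image under $\Psi$ is
$$(1-\mathbf 1^\top\alpha)E_*+\sum_i\alpha_iE_i .$$
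For $\alpha$ as in (7), this image lies in $\mathcal K\times\mathbb R_+$. This proves (7).

*From the cone to the risk.* We show that $\rho:=\operatorname{Risk}_p(R)\ge\Delta_p$. Assume $\rho<\infty$. Fix an amplitude $A>0$, and let $x_S$ be the output of (1) on the noiseless input $A\theta_S$. The solution of (1) is a 1-Lipschitz function of the input, so
$$\|x_S-A\theta_S\|\le b:=\sqrt\rho+\sqrt{2N}\qquad\text{for every }S.$$
Apply (7) to this family. The resulting $S$ and $\mathcal C$ are deterministic, and $\|v_i-Aw_i\|\le2b$.

Let $\widehat x$ be the output on $A\theta_S+g$, and let $h=\widehat x-A\theta_S$. The optimality conditions are
$$z:=g-h\in\partial R(\widehat x),\qquad z_0:=A\theta_S-x_S\in\partial R(x_S).$$
Every $x'$ with $R(x')\le R(x_S)$ therefore satisfies
$$\langle z,x'-\widehat x\rangle\le R(x_S)-R(\widehat x)\le\langle z_0,x_S-\widehat x\rangle .$$
Since $(z-z_0)+(\widehat x-x_S)=g$, this gives
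$$\langle z,x'-x_S\rangle\le\langle z-z_0,\widehat x-x_S\rangle\le\|g\|^2/4.\tag{8}$$

Take $\alpha\in\mathcal C$ with $\|U\alpha\|\le p^{-1/2}$. Then $\mathbf 1^\top\alpha\le1$ and $\|\alpha\|_1\le\sqrt N$. By (7) and (8),
$$A\langle z,U\alpha\rangle\le\|g\|^2/4+2b\sqrt N\,\|z\| .$$
As $g=h+z$, we conclude that
$$\sup_{v\in U\mathcal C,\ \|v\|\le1}\langle g,v\rangle\le\|h\|+\frac{\sqrt p}{A}\Big(\|g\|^2/4+2b\sqrt N\,\|z\|\Big).$$
We have $\mathbb E\|h\|^2\le\rho$ and $\mathbb E\|z\|^2\le b^2$ for every $A$. Taking $L^2$ norms and letting $A\to\infty$ proves $\Delta_p\le\rho$.

*Three bounds on $\Delta_p$.* The variables $\gamma_i=\langle g,e_i\rangle$ are independent standard Gaussians, and $\langle g,w_i\rangle=\gamma_i-p^{-1}\sum_{j\in S}\gamma_j$. Jensen's inequality in the variables $(\gamma_j)_{j\in S}$ shows that $\delta(U\mathcal C)$ is at least the left side of (4). Lemma 1 then gives
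$$\Delta_p\ge\frac{p\,(N-M-p-1)}{4(M+p)+6}.\tag{9}$$

If $p\le N/4$, choose $p$ disjoint groups of $\lfloor n/p\rfloor\ge3$ indices outside $S$. Let $\alpha\in\mathbb R_+^n\subseteq\mathcal C$ indicate the position of the largest $\gamma_i$ in each group. Then $\alpha^\top Q\alpha=2p$ and $\mathbb E\,\gamma^\top\alpha\gtrsim p\sqrt{\log\lfloor n/p\rfloor}$. Hence
$$\Delta_p\gtrsim p\log(eN/p)\qquad(p\le N/4).\tag{10}$$

If $R$ has semidefinite size $M$, the $E_i$ lie in a real space of dimension at most $M^2+1$. The cone $\mathcal C$ contains the kernel of $\alpha\mapsto\sum_i\alpha_iE_i$, and $U$ is injective. So $U\mathcal C$ contains a subspace of dimension at least $n-M^2-1$, which gives
$$\Delta_1\ge N-M^2-2.\tag{11}$$

*Conclusion.* Now let $1\le p\le N$. The classes $\mathcal X_p$ are nested, so $\operatorname{Risk}_p(R)\ge\Delta_{p'}$ whenever $p'\le p$ and $p'<N$. The two explicit bounds follow from (9) and (11), the first being trivial when $p=N$. It remains to check that
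$$\Delta_{p'}\gtrsim\psi\qquad\text{for }p'=\min\{p,\lfloor N/4\rfloor\}.\tag{12}$$
If $p>N/4$, then (10) gives $\Delta_{p'}\gtrsim N$. If $p\le N/4\le M$, then $pN/M\le4p$ and (10) suffices. If $p\le N/4$ and $M<N/4$, then (9) gives
$$\Delta_p\gtrsim\frac{pN}{M+p}\gtrsim\min\{N,pN/M\},$$
which together with (10) proves (12). $\blacksquare$

### C. Proof of Theorem 3

All our upper bounds use the following standard lemma. Its second part is the usual splitting argument for the nuclear norm [20].

**Lemma 8.** *Suppose that $R(x^\star)<\infty$, that $Z\ge0$, and that*
$$\langle g,h\rangle+R(x^\star)-R(x^\star+h)\le Z\|h\|\qquad\text{for all }h.\tag{13}$$
*Then $\|\widehat x-x^\star\|\le Z$.*

*Let $\mathcal H$ be a real-linear map into matrices, with $\|\mathcal H(h)\|_F\le3\|h\|$ and $\operatorname{rank}\mathcal H(x^\star)\le2p$. Suppose that $\langle g,h\rangle=\langle W',\mathcal H(h)\rangle+\langle\zeta,h\rangle$ for all $h$, with $\|W'\|\le\beta$. Then $R=\beta\|\mathcal H(\cdot)\|_*$ satisfies (13) with $Z=12\beta\sqrt p+\|\zeta\|$.*

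*Proof.* For $h=\widehat x-x^\star$, the relation $g-h\in\partial R(\widehat x)$ shows that the left side of (13) is at least $\|h\|^2$. This proves the first part.

For the second, write $X=\mathcal H(x^\star)$ and $\mathcal H(h)=H_1+H_2$, where $H_2$ is obtained by projecting $\mathcal H(h)$ onto the orthogonal complements of the column and row spaces of $X$. Then $\operatorname{rank}H_1\le4p$, $\|H_1\|_F\le3\|h\|$, and
$$\|X+H_1+H_2\|_*\ge\|X\|_*+\|H_2\|_*-\|H_1\|_* .$$
The left side of (13) is thus at most $2\beta\|H_1\|_*+\|\zeta\|\|h\|$, and $\|H_1\|_*\le6\sqrt p\,\|h\|$. $\square$

We also use a consequence of Gaussian concentration. If $\phi$ is an $L$-Lipschitz function of a standard Gaussian vector and $t\ge0$, then
$$\mathbb E(\phi-\mathbb E\phi-t)_+^2\le2L^2e^{-t^2/(2L^2)}.\tag{14}$$
To *clip* a matrix $Y$ at level $t$ is to write $Y=Y'+Y''$, where $Y'$ is obtained by lowering to $t$ all singular values that exceed $t$. Then $\|Y'\|\le t$ and $\|Y''\|_F^2\le\operatorname{rank}(Y)(\|Y\|-t)_+^2$.

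*Size.* The nuclear norm has the representation
$$\|X\|_*=\min\Big\{\tfrac12\operatorname{tr}V_1+\tfrac12\operatorname{tr}V_2:\ \begin{bmatrix}V_1&X\\X^{\mathsf H}&V_2\end{bmatrix}\succeq0\Big\}.$$
For $X=\mathcal H_d(x)$, this LMI has order $|\mathcal A|+|\mathcal B|\le(N/d+d-1)+(N/d+1)$.

*Structure of $\mathcal H_d$.* Every integer $s\ge0$ can be written uniquely as
$$s=(t-2)d^2+i+di',\qquad t\ge2,\quad0\le i,i'<d.\tag{15}$$
The solutions of $a+b=s$ in nonnegative integers with $a\bmod d^2<d$ and $d\mid b$ are exactly
$$a=(u-1)d^2+i,\qquad b=(v-1)d^2+di',\qquad u+v=t,\quad u,v\ge1 .$$
Their periods are $u$ and $v$. If $s<N$, all of these solutions belong to $\mathcal A\times\mathcal B$.

The corresponding entries of $\mathcal H_d(h)$ involve only the sample $h_{|N-1-s|}$, and each sample arises from at most two values of $s$. By convexity,
$$\sum_{u=1}^{t-1}\frac1{\sqrt{u(t-u)}}\le\int_0^t\frac{du}{\sqrt{u(t-u)}}=\pi .$$
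Hence $\|\mathcal H_d(h)\|_F^2\le2\pi\|h\|^2\le9\|h\|^2$. Also $\operatorname{rank}\mathcal H_d(x^\star)\le\operatorname{rank}\mathcal T(x^\star)\le p$.

*Representing the noise.* Let $\Gamma_t$ be the $d\times d$ matrix whose entry $(i',i)$ is $g_{N-1-s}$, with $s$ given by (15), and is zero if $s\ge N$. For $j\ge0$, define the integer intervals
$$I_j=[2^j,\ 2^{j+2}-1],\qquad T_j=[3\cdot2^j-1,\ 6\cdot2^j-2].$$
The $T_j$ partition $\{2,3,\dots\}$, and $|T_j|=3\cdot2^j$. For $t\in T_j$, the number of pairs $(u,v)\in I_j^2$ with $u+v=t$ is
$$r(t)=\min\{t-2^{j+1}+1,\ 2^{j+3}-1-t\}\ge2^j .$$

Group the rows and columns of a $\mathcal B\times\mathcal A$ matrix by period. Let $W_j$ have block $(v,u)$ equal to
$$(uv)^{1/4}\,\Gamma_{u+v}/r(u+v)\qquad\text{if }u,v\in I_j\text{ and }u+v\in T_j,$$
and zero otherwise. Rows and columns with index $N$ or larger are zero and are deleted. With $W=\sum_jW_j$, the description of the solutions above gives
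$$\langle g,h\rangle=\langle W,\mathcal H_d(h)\rangle+\operatorname{Im}g_0\,\operatorname{Im}h_0.\tag{16}$$
Only scales with $2^j\le N$ contribute.

*Diagonalizing each scale.* Put $n_j=6\cdot2^j$. For each $n_j$-th root of unity $\omega$, set
$$Y_{j,\omega}=2^{j/2+1}\sum_{t\in T_j}\omega^{-t}\,\Gamma_t/r(t).$$
The interval $I_j+I_j$ contains $T_j$ and has fewer than $n_j$ elements. By Fourier inversion, for $u,v\in I_j$, block $(v,u)$ of $W_j$ equals
$$\frac{(uv)^{1/4}}{2^{j/2+1}}\cdot\frac1{n_j}\sum_\omega\omega^{u+v}\,Y_{j,\omega}.$$
The matrix $(\omega^u/\sqrt{n_j})_{u\in I_j,\,\omega}$ has orthonormal rows, and $u^{1/4}\le2^{j/4+1/2}$ on $I_j$. Consequently
$$W_j=L_j\,\operatorname{diag}_\omega(Y_{j,\omega})\,L_j',\qquad\|L_j\|\le1,\quad\|L_j'\|\le1 .$$
The nonzero rows of $L_j$ and the nonzero columns of $L_j'$ have periods in $I_j$.

*Clipping.* The real and imaginary parts of the entries of a given $Y_{j,\omega}$ are independent centered Gaussians. Their variances are at most $2^{j+2}\cdot3\cdot2^j/4^j=12$. The standard bound for Gaussian matrices, applied to the real and imaginary parts, gives $\mathbb E\|Y_{j,\omega}\|\le4\sqrt{12d}\le14\sqrt d$. Clip each $Y_{j,\omega}$ at level $\beta/2$. By (14) with $L^2=12$,
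$$\mathbb E\|Y''_{j,\omega}\|_F^2\le24\,dp/N .$$

This induces a splitting $W=W'+W''$. The intervals $I_j$ with $j$ of a given parity are disjoint, and $\sum_jn_j\le12N$. Therefore
$$\|W'\|\le\beta,\qquad\mathbb E\|W''\|_F^2\le2\cdot12N\cdot24\,dp/N=576\,dp .$$
By (16), Lemma 8 applies with $\|\zeta\|\le3\|W''\|_F+|g_0|$. It gives (13) with $\mathbb EZ^2\lesssim p\beta^2$, as required. $\blacksquare$

### D. Proof of Theorem 4

The lower bounds follow from Theorem 2, since $N-M^2-2\ge N/4$ when $M\le\sqrt N/2$. The regularizer $R=0$ has semidefinite size one and satisfies (13) with $Z=\|g\|$. This gives the upper bound in part 2, and in parts 1 and 3 when $\psi=N$. In particular it covers $M=1$.

Suppose $M\ge4\sqrt N$, so that $M\ge8$. Apply Theorem 3 with $d=\lceil3N/M\rceil$. The size is at most
$$\frac{2N}d+d\le\frac{2M}3+\frac{3M}{16}+1\le M,$$
and the risk is $\lesssim pN/M+p\log(eN/p)$.

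It remains to prove the upper bound in part 3 for $2\le M<4\sqrt N$. Put
$$r=\min\{M-1,\lfloor\sqrt N\rfloor\}\ge M/8,\qquad L=\lfloor N/r\rfloor\ge r .$$
Let $P(x)=(x_{a+rb})_{0\le a<r,\ 0\le b<L}$, and let $\mathcal H(x)=[\operatorname{Re}P(x),\ \operatorname{Im}P(x)]$. Then $\|\mathcal H(h)\|_F\le\|h\|$. Since $P(x^\star)$ has rank at most $p$, the matrix $\mathcal H(x^\star)$ has rank at most $2p$.

The epigraph of the spectral norm on $\mathbb R^{r\times2L}$ has a barrier of parameter $r+1$, and so does its dual cone, the epigraph of the nuclear norm [12, Secs. 5.4.6 and 2.4]. Hence $R=\beta\|\mathcal H(\cdot)\|_*$ has barrier size $M$.

Take $\beta=\sqrt r+\sqrt{2L}$, which bounds the expected norm of the standard Gaussian matrix $W=\mathcal H(g)$. Clipping $W$ at level $\beta$ gives $\mathbb E\|W''\|_F^2\le2r$ by (14). Fewer than $r$ samples are absent from $P$, so Lemma 8 applies with $\mathbb E\|\zeta\|^2\lesssim r$. It gives (13) with $\mathbb EZ^2\lesssim pN/r\lesssim pN/M$. $\blacksquare$

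### E. Proof of Theorem 5

We use the following inequality of Bandeira, Boedihardjo and van Handel [21, Eq. (1.11)]. Let $G=\sum_i\gamma_iA_i$, where the $\gamma_i$ are independent standard Gaussians and the $A_i$ are Hermitian matrices of order between $2$ and $N$. Then
$$\mathbb E\|G\|\lesssim\|\mathbb EG^2\|^{1/2}+v(G)\log^{3/2}N,\qquad v(G)^2=\sup_{\|B\|_F\le1}\sum_i|\operatorname{tr}(A_iB)|^2.\tag{17}$$
Moreover, $\|G\|$ is a $v(G)$-Lipschitz function of $\gamma$.

*The array.* Put $\kappa=M/(30\sqrt N)$. For each $j\ge0$ with $2^j<N$, define
$$\Lambda_j=\{\ell\ge1:\ 2^j\le N-\ell<2^{j+1}\},\qquad q_j=\min\{1,\kappa2^{-j/2}\},\qquad\rho_j=2^jq_j^2 .$$
The sets $\Lambda_j$ partition the lags $1,\dots,N-1$. For large $C_0$ we have $\kappa\ge1$, and hence $\rho_j\ge1$.

Let $J_j$ consist of the indices $0\le i<N$ with $i<2^{j+1}$ or $i\ge N-2^{j+1}$. Then $2^j\le|J_j|\le2^{j+2}$. For $\ell\in\Lambda_j$, the set $J_j$ contains all $N-\ell\ge2^j$ pairs $(i,i+\ell)$ of indices in $\{0,\dots,N-1\}$.

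Form $\mathcal I_j$ by keeping each element of $J_j$ independently with probability $q_j$. Write $m_j=|\mathcal I_j|$ and $r_j(\ell)=\#\{i:\ i,\,i+\ell\in\mathcal I_j\}$. We claim that, with positive probability, every $j$ satisfies
$$\tfrac12\,2^jq_j\le m_j\le8\cdot2^jq_j,\qquad\max_{\ell\ge1}r_j(\ell)\le16\rho_j,\qquad\min_{\ell\in\Lambda_j}r_j(\ell)\ge\rho_j/4.\tag{18}$$

If $q_j=1$, these bounds hold deterministically. Otherwise $\rho_j=\kappa^2\ge(C_0/30)^2\log N$. Split the pairs $(i,i+\ell)$ according to the parity of $\lfloor i/\ell\rfloor$. Pairs in the same class are disjoint, so $r_j(\ell)$ is the sum of two binomial variables. Each has mean at most $4\rho_j$, and for $\ell\in\Lambda_j$ one of them has mean at least $\rho_j/2$. The variable $m_j$ is binomial, with mean between $2^jq_j\ge\rho_j$ and $4\cdot2^jq_j$. By Chernoff's inequality, each of the $O(N\log N)$ conditions in (18) fails with probability at most $2e^{-c\kappa^2}$. The claim follows for large $C_0$.

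Fix such a realization and put $\mathcal I=\bigcup_j\mathcal I_j$. Then
$$|\mathcal I|\le8\kappa\sum_j2^{j/2}\le30\kappa\sqrt N=M .$$

We now verify (13). It is enough to consider $h$ for which $x^\star+h$ satisfies the compressed LMI. Write $\eta=\operatorname{Re}h_0$. Call a scale *active* if $m_j\ge2p$.

*Inactive scales.* Here $|\Lambda_j|\le2^j\le2m_j/q_j\le4p/q_j$, so
$$\mathbb E\|g_{\Lambda_j}\|^2\le8p/q_j.\tag{19}$$

*Positivity at an active scale.* Let $H_j$ be the principal submatrix of $\mathcal T(h)$ indexed by $\mathcal I_j$. It is a positive semidefinite matrix minus a matrix of rank at most $p$, so it has at most $p$ negative eigenvalues. Let $t_j$ be the sum of their absolute values, and let $\eta_-=\max\{-\eta,0\}$. Pairing $H_j$ with the projector onto its negative eigenspace gives
$$t_j\le p\,\eta_-+\sqrt p\,\|H_j-\eta I\|_F .$$
Since $m_j\eta=\operatorname{tr}H_j\ge-t_j$ and $m_j\ge2p$, we have $p\,\eta_-\le t_j/2$. By (18), $\|H_j-\eta I\|_F^2\le32\rho_j\|h\|^2$. Therefore
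$$\|H_j\|_*=m_j\eta+2t_j\le m_j\eta+23\sqrt{p\rho_j}\,\|h\|.\tag{20}$$
We also have the crude bound $\|H_j\|_*\le\sqrt N\,\|\mathcal T(h)\|_F\le2N\|h\|$.

*Noise at an active scale.* Let $G_j$ be the Hermitian matrix indexed by $\mathcal I_j$ with
$$(G_j)_{i+\ell,\,i}=\frac{g_\ell}{2r_j(\ell)}\qquad(\ell\in\Lambda_j),$$
and with zeros at all other nonnegative lags. Then $\operatorname{tr}(G_jH_j)=\langle g_{\Lambda_j},h_{\Lambda_j}\rangle$.

By independence and circular symmetry of the $g_\ell$, the matrix $\mathbb EG_j^2$ is diagonal. By (18), its entries are at most $8m_j/\rho_j^2\le64/(q_j\rho_j)$. The coefficient matrices of the variables $\operatorname{Re}g_\ell$ and $\operatorname{Im}g_\ell$ are mutually orthogonal, with squared Frobenius norm $1/(2r_j(\ell))$. Hence $v(G_j)^2\le2/\rho_j$. By (17) and (14), a large absolute constant $C_1$ ensures that
$$\beta_j:=C_1\rho_j^{-1/2}\big(q_j^{-1/2}+\log^{3/2}N\big)\quad\text{satisfies}\quad\mathbb E(\|G_j\|-\beta_j)_+^2\le N^{-2}.\tag{21}$$

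*Summing the scales.* Choose $\lambda=\sum_{j\text{ active}}\beta_jm_j$. The left side of (13) equals $\langle g,h\rangle-\lambda\eta$. At each active scale, use
$$\operatorname{tr}(G_jH_j)\le\beta_j\|H_j\|_*+(\|G_j\|-\beta_j)_+\|H_j\|_* .$$
Bound the first term by (20) and the second by the crude bound. The multiples of $\eta$ cancel, so (13) holds with
$$Z=|g_0|+\sum_{j\text{ inactive}}\|g_{\Lambda_j}\|+\sum_{j\text{ active}}\Big(23\beta_j\sqrt{p\rho_j}+2N(\|G_j\|-\beta_j)_+\Big).$$
There are $O(\log N)$ scales, and $q_j^{-1/2}\le1+2^{j/4}/\sqrt\kappa$. By (19), (21) and Minkowski's inequality,
$$(\mathbb EZ^2)^{1/2}\lesssim\sqrt p\sum_j\big(q_j^{-1/2}+\log^{3/2}N\big)\lesssim\sqrt p\,\big(\sqrt{N/M}+\log^{5/2}N\big).$$
Lemma 8 gives the risk bound, and Theorem 2 gives the optimality statement. $\blacksquare$

### F. Proof of Corollary 7

We use the following consequence of [15, Thms. 6.1 and 7.1], in which $c'>0$ is an absolute constant. Let $\mathcal D$ be a closed convex cone. If $m\le\delta(\mathcal D)/2$, then $\ker\mathbf A\cap\mathcal D=\{0\}$ with probability at most $4e^{-c'\delta(\mathcal D)}$. If $m\ge2\delta(\mathcal D)$, this event has probability at least $1-4e^{-c'm}$.

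A regularizer recovers $x^\star$ exactly when $\ker\mathbf A$ meets its descent cone at $x^\star$ only in zero.

For part 1, take $p'$ as in (12) and apply (7) to the family $x_S=\theta_S$, $|S|=p'$. Then $v_i=w_i$, so the descent cone at the chosen $\theta_S$ contains the closed cone $U\mathcal C$. Its statistical dimension is at least $\Delta_{p'}\gtrsim\psi$.

For part 2, use the regularizers of Appendix D. They satisfy (13) with $\mathbb EZ^2\lesssim\psi$ at every $x^\star\in\mathcal X_p$. On the closure of the descent cone, (13) gives $\langle g,h\rangle\le Z\|h\|$. The statistical dimension of that closure is therefore $\lesssim\psi$. $\blacksquare$

## References

[1] M. Ferreira Da Costa and Y. Chi, "Compressed super-resolution of positive sources," *IEEE Signal Process. Lett.*, vol. 28, 2021. arXiv:2010.10461.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

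[3] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[6] M. Ferreira Da Costa and W. Dai, "Low dimensional atomic norm representations in line spectral estimation," in *Proc. IEEE ISIT*, 2017.

[7] A. Cosse, "Compressed super-resolution I: Maximal rank sum-of-squares," arXiv:2001.01644.

[8] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[10] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," *SIAM J. Optim.*, vol. 30, 2020.

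[11] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," arXiv:1811.09649.

[12] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020. arXiv:1907.02145.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[16] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[17] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.

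[19] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

[20] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[21] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023. arXiv:2108.06312.
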